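\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\n}{\mathfrak{n}}
\newcommand{\metric}[2]{\langle\!\langle #1,#2\rangle\!\rangle}
\DeclareMathOperator{\rank}{rank}

\title{\bf Flatness at Equilibrium of Generic Symmetric Robots\\ with Enough Actuated Joints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Symmetry has long been expected to explain why some underactuated robots are differentially flat, but known constructions that work at an equilibrium also require special mass distributions or actuator placements. We show that articulation can replace these requirements. Consider a real-analytic mechanical system with (possibly broken) symmetry whose shape variables are all actuated. We prove that it is flat at an equilibrium whenever a regularity condition holds there and the curvature of its momentum has large enough rank. The flat output is time-invariant and contains the group variables of a trivialization. When the shape dimension is at least $8(\dim G)^4$, where $G$ is the symmetry group, a generic such system is therefore flat at a given equilibrium if and only if its linearization is controllable. Planar robots need few joints: under mild inertial assumptions, chains of four or more links on a passive pivot, and the five-link point-foot biped, are flat at almost every equilibrium. In space, a generic aerial manipulator with at least 144 joints and arbitrary base thrusters is flat at hover exactly when the thrusters can exert a yaw moment. Arbitrarily small perturbations that break the symmetry can destroy flatness.
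\end{abstract}

\section{Introduction}

A \textit{differentially flat} system has trajectories that can be parametrized, without integration, by an unconstrained output and its derivatives. Such a system can be linearized exactly by dynamic feedback \cite{FLMR}. For a robot that must balance, hover, start or stop, the parametrization has to be regular \textit{at an equilibrium}. This asks for more than flatness along generic motions, because flat outputs have singularities \cite{KLO}, and these often include every state of rest.

A connection between flatness and symmetry was suggested in \cite{MRS,Murray}. Welde, Kvalheim and Kumar \cite{WKK} made it concrete, building on the theory of configuration flat outputs \cite{RM,SI}. Under a dimension count and a regularity condition, they showed that the group variables of a trivialization form a flat output if its section is orthogonal to a certain distribution $\Delta$. Such sections can be sought numerically \cite{WK}, but they exist only for special systems. The flat aerial manipulators of \cite{WPK,WHB} have a single thrust direction, and the flat underactuated arms of \cite{AS} have specially placed masses. For a general planar chain on a passive pivot, Grizzle, Moog and Chevallereau \cite{GMC} constructed outputs that leave one-dimensional zero dynamics; see also \cite{FP}. Symmetry reduction can produce velocity-dependent flat outputs \cite{CKV}, most recently for the surface vessel \cite{KV}, where the output is singular at rest. General existence theorems cover control-affine systems with one more state than inputs \cite{CLM} and driftless systems with two more \cite{MR}. This leaves a basic question:
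\begin{center}
\itshape Can symmetry make a robot flat at an equilibrium\\ when its masses and actuators are in general position?
\end{center}

We answer yes, for real-analytic systems with sufficiently many shape variables, all of them actuated. Our main result (Theorem \ref{main}) keeps the orthogonality condition of \cite{WKK} only for translations, where it can always be met. For the other symmetries it imposes a lower bound on the rank of a curvature form, together with a regularity condition. The result has three useful features:
\begin{enumerate}[I.]
\item The flat output is \textit{regular at the equilibrium} and does not depend explicitly on time.
\item It is \textit{equivariant}: it consists of group variables and of functions invariant under the part of that group left unbroken by the potential.
\item The regularity and curvature hypotheses are \textit{open conditions at one point}. For a generic invariant metric and a large shape space, they can be met whenever the linearization is controllable, which is also necessary for flatness (Theorem \ref{generic}).
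\end{enumerate}

Table \ref{catalog} lists the applications. All results are local. The joint count in the plane is that of existing robots, whereas the count in space is far larger and is not optimized.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.3}
\caption{Applications. All joints counted are actuated. The planar rows assume the inertial conditions of Example \ref{chain}, and the last row assumes a generic design and posture.}
\label{catalog}
\begin{tabular}{|l|c|c|l|}
\hline
\textbf{System} & \textbf{Group} & \textbf{Joints} & \textbf{Flat at}\\ \hline
Planar chain on a passive pivot & $\mathbb{S}^1$ & $\geq 3$ & almost every equilibrium\\ \hline
Five-link biped in single support & $\mathbb{S}^1$ & $4$ & almost every equilibrium\\ \hline
Planar rocket with an arm & $SE(2)$ & $\geq 3$ & almost every hover\\ \hline
Aerial manipulator, any base thrusters & $SE(3)$ & $\geq 144$ & hover, iff a yaw moment is available\\ \hline
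\end{tabular}
\end{table}

The proof has two parts. We first foliate the reduced configuration space by submanifolds along which motion carries no momentum. This adapts the Cartan--K\"ahler construction \cite{BCG} and Gromov's use of regular isotropic subspaces \cite{Gromov}. The main new step uses coordinates on these leaves to absorb every term that is nonlinear in the rate of change of momentum. A Legendre-type substitution then gives the flat output without dividing by any velocity.

\section{Momentum and Curvature}

Throughout, manifolds and maps are real-analytic, curves are smooth, and neighborhoods may be shrunk. See \cite{Bloch} for background. Let a Lie group $G$ of dimension $d$ act freely and properly on a connected Riemannian manifold $Q$ by isometries $\Phi_g$. The \textit{shape space} is $S=Q/G$. The generators $\xi_Q$, $\xi\in\g$, span the vertical subbundle $VQ$.

\begin{definition}
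The \textit{momentum} is the $\g^*$-valued one-form $J$ with components $J_\xi(v)=\metric{\xi_Q}{v}$. We call $\xi$ a \textit{translation} if $dJ_\xi=0$ everywhere. The translations form a subspace $\n\subseteq\g$, whose annihilator $\n^\circ\subseteq\g^*$ has dimension $c=d-\dim\n$.
\end{definition}

The distribution $\ker J$ is the \textit{mechanical connection}. On it, $dJ$ equals the curvature of that connection composed with the invertible locked inertia $\g\to\g^*$. For a free-flying robot, spatial translations lie in $\n$, since linear momentum is a multiple of the differential of the center of mass.

\begin{proposition}\label{inertia}
For $\xi\in\n$ and $\eta\in\g$, the function $\metric{\xi_Q}{\eta_Q}$ is constant on every connected submanifold orthogonal to all translations.
\end{proposition}
\begin{proof}
Since $J_\xi$ is closed and $\eta_Q$ is a Killing field, $d\metric{\xi_Q}{\eta_Q}=\mathcal{L}_{\eta_Q}J_\xi=J_{[\xi,\eta]}$. This form is exact, so $[\xi,\eta]\in\n$, and the form vanishes on the submanifold.
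\end{proof}

\begin{definition}
Let $\theta$ be an $\R^c$-valued one-form near $0\in\R^n$, and let $K:\R^n\to\R^u$ be linear, with $u\geq1$. The pair $(\theta,K)$ is \textit{regular} if $(\theta_0,K)$ maps onto $\R^c\times\R^u$. It is \textit{well curved} if every nontrivial linear combination of the components of $(d\theta)_0$ has rank at least
\begin{equation}
\rho(c,u)=c\,(2c^2+2u-3)
\end{equation}
when restricted to $Z=\ker\theta_0\cap\ker K$.
\end{definition}

For $c=u=1$, the two conditions together say that $\theta\wedge d\theta\wedge K\neq0$ at the origin.

\begin{proposition}[Adapted Coordinates]\label{coords}
Let $(\theta,K)$ be regular and well curved, with $c\geq1$. There are coordinates $(A,\tau,r,\kappa,x)$ centered at $0$, with $A\in\R^{c\times c}$, $\tau\in\R^u$ and $r,x\in\R^c$, in which
\begin{equation}\label{normal}
\theta=\theta_x\,dx+\theta_r\,dr+\theta_\kappa\,d\kappa .
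\end{equation}
The coefficient matrices may depend on all the coordinates. At the origin,
\begin{equation}\label{origin}
\theta_x=I,\quad \theta_r=0,\quad \theta_\kappa=0,\quad \frac{\partial\theta_r}{\partial A}=\mathrm{id},\quad K\partial_A=0,\quad K\partial_\tau=I .
\end{equation}
\end{proposition}

\begin{proof}
Put $D=\ker\theta_0$, $\Omega=(d\theta)_0$ and $k=c^2+u$, so that $\rho(c,u)=c(2k-3)$. By regularity, $K(D)=\R^u$.

\textit{Step 1: an isotropic subspace.} We choose $e_1,\dots,e_k\in D$ such that
\begin{enumerate}[(a)]
\item $\Omega(e_i,e_j)=0$ for all $i,j$;
\item $Ke_i=0$ for $i\leq c^2$, and $Ke_{c^2+1},\dots,Ke_k$ is the standard basis of $\R^u$;
\item for each $j\leq k-1$, the map $v\mapsto(\Omega(e_i,v))_{i\leq j}$ sends $Z$ onto $\R^{cj}$.
\end{enumerate}
Suppose $e_1,\dots,e_j$ are chosen, with $j\leq k-1$. Let $Z_j\subseteq Z$ be the kernel of the map in (c), which has codimension $cj$. By (c), the candidates for $e_{j+1}$ that satisfy (a) and (b) form a nonempty affine space $\mathcal{C}$ with direction $Z_j$. If $j=k-1$, take any candidate.

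If $j\leq k-2$, then for each nonzero functional $\ell$ on $\R^c$, the form $\ell\Omega$ has rank at least $c(2k-3)-2cj\geq c$ on $Z_j$. The candidates $e$ with $\ell\Omega(e,Z_j)=0$ therefore have codimension at least $c$ in $\mathcal{C}$. The class of $\ell$ ranges over a projective space of dimension $c-1$, so the union of these sets is semialgebraic of positive codimension. Take $e_{j+1}$ outside it. Then $\Omega(e_{j+1},Z_j)=\R^c$, which gives (c) for $j+1$.

By (c), $e_1,\dots,e_{k-1}$ are independent, and by (b), $e_k$ is not in their span. Let $E$ be the span of all $k$ vectors.

\textit{Step 2: a complement.} Relabel $e_1,\dots,e_{c^2}$ as $e_{\alpha\beta}$, with $1\leq\alpha,\beta\leq c$. Since $c^2\leq k-1$, (c) gives vectors $f_1,\dots,f_c\in Z$ such that $\Omega(e_{\alpha\beta},f_\gamma)$ is $\delta_{\beta\gamma}$ times the $\alpha$th unit vector. By (a), they are independent modulo $E$. Complete the $e_i$ and $f_\gamma$ to a basis of $D$, and add $c$ vectors that $\theta_0$ maps to the standard basis. The vectors other than the $e_i$ define a linear injection $\varphi_0(r,\kappa,x)$ onto a complement of $E$, with $r$ corresponding to the $f_\gamma$ and $x$ to the last $c$ vectors.

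\textit{Step 3: the leaves.} Suppose $\varphi_j(t_1,\dots,t_j,r,\kappa,x)$ extends $\varphi_0$ and satisfies $\theta(\partial_i\varphi_j)=0$ and $\partial_i\varphi_j(0)=e_i$ for $i\leq j$, where $\partial_i=\partial/\partial t_i$ and $j<k$. Consider the linear equations
\[
\theta_s(Y)=0,\qquad (d\theta)_s(v_i,Y)=0\quad(i\leq j).
\]
At $s=0$, $v_i=e_i$, they have full row rank by (c), and $e_{j+1}$ solves them. They thus have an analytic solution $Y(s,v_1,\dots,v_j)$ equal to $e_{j+1}$ at that point. The Cauchy--Kovalevskaya theorem gives an analytic solution of
\[
\partial_{j+1}\varphi=Y(\varphi,\partial_1\varphi,\dots,\partial_j\varphi),\qquad \varphi|_{t_{j+1}=0}=\varphi_j .
\]
Then $\theta(\partial_{j+1}\varphi)=0$, and for $i\leq j$,
\[
\partial_{j+1}\big(\theta(\partial_i\varphi)\big)=\partial_i\big(\theta(\partial_{j+1}\varphi)\big)+d\theta(\partial_{j+1}\varphi,\partial_i\varphi)=0 .
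\]
Hence $\theta(\partial_i\varphi)=0$, and we set $\varphi_{j+1}=\varphi$. The final map $\varphi_k$ is a local diffeomorphism. Naming its first $k$ arguments $(A,\tau)$ gives \eqref{normal}. Because \eqref{normal} has no $dA$ term, $d\theta(\partial_A,\partial_r)=\partial\theta_r/\partial A$. Now \eqref{origin} follows from the choice of basis.
\end{proof}

\section{Mechanical Systems with Actuated Shape}

An \textit{unconstrained mechanical system} consists of a kinetic energy metric on $Q$, a potential $P$, and a subbundle $F\subseteq T^*Q$ of control forces. The \textit{unactuated subbundle} $UQ\subseteq TQ$ is the annihilator of $F$, and we assume that its rank $u$ is positive. A curve is \textit{feasible} if
\begin{equation}\label{implicit}
\metric{X}{\nabla_{\dot q}\dot q}+XP=0\quad\text{for all sections $X$ of $UQ$},
\end{equation}
where $\nabla$ is the Levi-Civita connection. The control force is then determined by $(q,\dot q,\ddot q)$.

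\begin{definition}
As in \cite{WKK}, the system has \textit{(broken) symmetry} if $G$ preserves the metric and $F$; nothing is required of $P$. It has \textit{actuated shape} if in addition $UQ\subseteq VQ$.
\end{definition}

For a robot, actuated shape means that every internal joint has a motor. It does not restrict the thrusters.

A point $q_0$ is an \textit{equilibrium} if $dP$ vanishes on $U_{q_0}Q$. There, \eqref{implicit} linearizes to $M\,\delta\ddot q+K\,\delta q=0$, where $M,K:T_{q_0}Q\to(U_{q_0}Q)^*$ are given by
\begin{equation}
(Mv)(X)=\metric{X}{v},\qquad (Kv)(X)=v(XP).
\end{equation}
Neither the equilibria nor $K$ depend on the metric.

Let $H\subseteq G$ be a closed subgroup whose Lie algebra contains $\n$; the choice $H=G$ is always allowed. Let $\sigma$ be a local section of $Q\to Q/H$, written in coordinates $s\in\R^n$ with $\sigma(0)=q_0$. Its trivialization $q=g\cdot\sigma(s)$ defines the \textit{group variables} $g\in H$. The \textit{unbroken subgroup} is the closed subgroup $H_0=\{h\in H:\Phi_h^*dP=dP\}$.

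\begin{proposition}[Balance Form]\label{balance}
Let $q_0$ be an equilibrium of a system with (broken) symmetry and actuated shape. Suppose the image of $\sigma$ is orthogonal to all translations, so that $\theta=\sigma^*J$ takes values in $\n^\circ\cong\R^c$. Then \eqref{implicit} is locally equivalent to
\begin{equation}\label{bal}
\theta(s)\,\dot s=p+\beta(s,\nu),\qquad \Psi(s,p,\dot p,\nu)=0,
\end{equation}
where the first equation defines $p\in\R^c$, and $\beta(s,0)=0$, $\Psi(0)=0$, $\partial_s\Psi(0)=K\circ T_0\sigma$. Here $\nu$ consists of $\zeta=g^{-1}\dot g$, $\dot\zeta$, and centered coordinates of the coset $H_0g$.
\end{proposition}

\begin{proof}
The momentum in the moving frame is
\[
\mu=\mathrm{Ad}_g^*J(\dot q)=\theta(s)\dot s+\mathbb{I}(s)\zeta,\qquad \mathbb{I}(s)\zeta=J\big(\zeta_Q(\sigma(s))\big).
\]
By Proposition \ref{inertia}, $\beta=(\mathbb{I}(0)-\mathbb{I}(s))\zeta$ lies in $\n^\circ$. Hence so does $p=\mu-\mathbb{I}(0)\zeta$, and the first equation holds.

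Since $UQ\subseteq VQ$, there are $\xi_1(s),\dots,\xi_u(s)\in\g$ whose generators span $UQ$ at $\sigma(s)$. Those of $\mathrm{Ad}_g\xi_i(s)$ then span it at $q$. For each fixed $\xi$, the Killing equation gives $\metric{\xi_Q}{\nabla_{\dot q}\dot q}=\frac{d}{dt}J_\xi(\dot q)$. Thus \eqref{implicit} reads
\[
\langle\dot\mu,\xi_i(s)\rangle-\langle\mu,[\zeta,\xi_i(s)]\rangle+d(P\circ\Phi_g)_{\sigma(s)}\big(\xi_i(s)_Q\big)=0,\qquad i=1,\dots,u.
\]
The last term depends on $g$ only through $H_0g$. Substituting $\mu=p+\mathbb{I}(0)\zeta$ defines $\Psi$, which has the stated properties.
\end{proof}

\subsection{Example Systems}

Gravity is uniform in all three examples, and has unit strength.

\begin{example}[Chain on a Passive Pivot]\label{chain}
A serial chain of $N$ links moves in a vertical plane. Its first link is attached to a passive pivot $o$, and its other joints are actuated. Link $i$ has length $l_i$, mass $m_i>0$ and central inertia $I_i>0$. We assume that its center of mass lies on its axis, at distance $d_i\in(0,l_i]$ from its inner joint, and that
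\begin{equation}\label{delta}
\delta=I_1-m_1d_1(l_1-d_1)\neq0 .
\end{equation}
Uniform rods satisfy these conditions. Let $\phi_i$ be the angle of link $i$ from the upward vertical, and put $b_i=m_id_i+l_i\sum_{j>i}m_j$. The inertia matrix and potential are
\[
M_{ii}=I_i+m_id_i^2+l_i^2\sum_{j>i}m_j,\qquad M_{ij}=l_ib_j\cos(\phi_i-\phi_j)\ \ (i<j),\qquad P=\sum_ib_i\cos\phi_i .
\]
The group $\mathbb{S}^1$ rotates the chain about $o$, and its generator $X=\sum_i\partial/\partial\phi_i$ spans $UQ$. We write $\omega=\sum_{i,j}M_{ij}\,d\phi_j$ for the momentum and $W=XP=-\sum_ib_i\sin\phi_i$. The equilibria are the zeros of $W$, and $K=dW$.
\end{example}

\begin{example}[Planar Rocket with an Arm]\label{rocket}
Release the same chain from its pivot, and let an engine apply an arbitrary force at $o$. Now $G=SE(2)$, and $UQ$ is spanned by the rotation about the moving point $o$. Again the equilibria are the zeros of $W$, and $K=dW$.
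\end{example}

\begin{example}[Aerial Manipulator]\label{aerial}
A rigid base flying in space carries a serial arm with $N$ actuated revolute joints. Its thrusters span an arbitrary proper subspace $F_0$ of the wrenches on the base, fixed in the base frame. This includes tilted rotors and actuators that couple forces with moments. Here $G=SE(3)$.
\end{example}

\section{Flat Outputs at Equilibrium}

\begin{definition}
A system is \textit{flat at the equilibrium $q_0$} if there are analytic maps
\begin{equation}\label{flat}
y=\mathcal{Y}(q,\dot q,\dots,q^{(k)}),\qquad q=\mathcal{X}(y,\dot y,\dots,y^{(l)})
\end{equation}
that are mutually inverse between feasible curves $q$ near the constant curve $q_0$ and arbitrary curves $y$ near a constant curve $y_0$. Nearness is measured at each time by finitely many derivatives. We call $y$ a \textit{flat output}.
\end{definition}

\subsection{Necessary Condition}

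By the Hautus test, the linearization is controllable exactly when $\lambda^2M+K$ is onto for every $\lambda\in\mathbb{C}$. The next statement is classical (see \cite{CLM,KLO}); we include the short proof.

\begin{theorem}\label{necessary}
If a system is flat at $q_0$, its linearization there is controllable. In particular, $K$ is onto.
\end{theorem}
\begin{proof}
Linearizing $\mathcal{X}$ gives a polynomial matrix $\mathcal{X}_1$ with $(\lambda^2M+K)\mathcal{X}_1(\lambda)=0$. Every vector of $T_{q_0}Q$ is the initial variation of a family of feasible curves, so the columns of the coefficients of $\mathcal{X}_1$ span $T_{q_0}Q$. If $\ell(\lambda_0^2M+K)=0$, then $(\lambda^2-\lambda_0^2)\,\ell M\mathcal{X}_1(\lambda)=0$ for all $\lambda$. Hence $\ell M=0$, and $\ell=0$ since $M$ is onto.
\end{proof}

\subsection{Sufficient Condition}

In adapted coordinates, the derivatives of $A$ and $\tau$ do not appear in \eqref{bal}. The second equation determines $\tau$. One would like to solve the first for entries of $A$, but at rest it does not involve them. We must solve it for $p$ instead. The difficulty is that it also depends nonlinearly on $\dot p$, through $\tau$. The following change of variables removes this nonlinearity.

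\begin{proposition}[Straightening]\label{straight}
Let $f(a,B,\chi)\in\R^c$ be analytic near the origin, where $a\in\R^c$, $B\in\R^{c\times c}$, and $\chi$ is a finite-dimensional parameter. Suppose that $f(a,B,0)=Ba$. Then there is an analytic matrix $\Sigma(a,V,\chi)$, with $V\in\R^{c\times c}$ and $\Sigma(a,V,0)=V$, such that
\begin{equation}\label{affine}
f\big(a,\Sigma(a,V,\chi),\chi\big)=Va+C(V,\chi),\qquad C(V,\chi)=f\big(0,\Sigma(0,V,\chi),\chi\big).
\end{equation}
\end{proposition}

\begin{proof}
Write $f=Ba+h$, so that $h$ vanishes when $\chi=0$. Choose $\varepsilon>0$ such that the Taylor series of $h$ converges absolutely on the closed polydisc of radius $\varepsilon$. Let $\mathcal{B}$ be the Banach algebra of real power series $\sum_\alpha\psi_\alpha a^\alpha$ with finite norm $\sum_\alpha|\psi_\alpha|\varepsilon^{|\alpha|}$.

For $\psi\in\mathcal{B}^c$, define $\mathcal{Q}\psi\in\mathcal{B}^{c\times c}$ as follows. Its $j$th column collects the terms of $\psi$ that contain $a_j$ but none of $a_1,\dots,a_{j-1}$, divided by $a_j$. The operator $\mathcal{Q}$ is linear and bounded, and
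\begin{equation}\label{division}
\psi(a)=\psi(0)+(\mathcal{Q}\psi)(a)\,a .
\end{equation}
By absolute convergence, the substitution $(\Sigma,\chi)\mapsto h(\cdot,\Sigma(\cdot),\chi)$ is an analytic map into $\mathcal{B}^c$ for small $\Sigma\in\mathcal{B}^{c\times c}$ and small $\chi$. Consider the equation
\begin{equation}\label{fixed}
\Sigma+\mathcal{Q}\,h(\cdot,\Sigma(\cdot),\chi)=V,
\end{equation}
with $V$ regarded as a constant series. At $\chi=0$ the left side is the identity map. The analytic implicit function theorem in Banach spaces \cite[\S15]{Deimling} gives a solution that is analytic in $(V,\chi)$ and equals $V$ at $\chi=0$. A convergent power series in $(V,\chi)$ with coefficients in $\mathcal{B}$ is jointly analytic in $(a,V,\chi)$. Finally, multiply \eqref{fixed} by $a$ and use \eqref{division} to obtain
\[
\Sigma(a)\,a+h(a,\Sigma(a),\chi)-h(0,\Sigma(0),\chi)=Va,
\]
which is \eqref{affine}.
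\end{proof}

\begin{proposition}\label{core}
Consider any analytic system of the form \eqref{bal}, with $\beta(s,0)=0$ and $\Psi(0)=0$. Suppose that $(\theta,\partial_s\Psi(0))$ is regular and well curved. Then there are analytic maps, independent of the choice of the curve $\nu$,
\[
(s,\dot s,p,\dot p,\nu)\mapsto w\in\R^{n-u},\qquad (w,\dot w,\ddot w,\nu,\dot\nu)\mapsto(s,p),
\]
which, for every curve $\nu$ near $0$, are mutually inverse between solutions $(s,p)$ near $0$ and arbitrary curves $w$ near $0$.
\end{proposition}

\begin{proof}
If $c=0$, solve $\Psi=0$ for $u$ of the coordinates and let $w$ be the others. Assume $c\geq1$ and use the coordinates of Proposition \ref{coords}.

By \eqref{origin}, the equation $\Psi(s,p,a,\nu)=0$ can be solved for $\tau$, and the solution satisfies $\partial\tau/\partial A=0$ at the origin. Replace the unknown $r$ by
\[
\bar r=r-p,
\]
and put $\chi=(x,p,\bar r,\kappa,\dot{\bar r},\dot\kappa,\nu)$. Then \eqref{bal} is equivalent to $\dot x=f(\dot p,A,\chi)$, where
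\begin{equation}
f(a,A,\chi)=\theta_x^{-1}\big(p+\beta-\theta_\kappa\dot\kappa-\theta_r(\dot{\bar r}+a)\big),
\end{equation}
with $r=\bar r+p$ and the solution $\tau$ substituted in all coefficients.

At $\chi=0$ we have $f=\Gamma(a,A)\,a$, where $\Gamma=-\theta_x^{-1}\theta_r$. By \eqref{origin} and $\partial\tau/\partial A=0$, the matrix $\Gamma$ vanishes at the origin and $\partial\Gamma/\partial A=-\mathrm{id}$ there. We may therefore replace the unknown $A$ by $B=\Gamma(a,A)$. In the new variables,
\[
f(a,B,0)=Ba,\qquad \partial_pf(0)=I .
\]
Apply Proposition \ref{straight}. Since $\Sigma(a,V,0)=V$, the relation $B=\Sigma(\dot p,V,\chi)$ can be solved for $V$, and we replace $B$ by $V$. The system becomes
\begin{equation}\label{linear}
\dot x=V\dot p+C(V,\chi).
\end{equation}
Moreover $\partial_pC(0)=\partial_pf(0)=I$, because $\partial_Bf(0)=0$.

Finally, replace $x$ by $z=x-Vp$. Then \eqref{linear} is equivalent to
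\begin{equation}\label{last}
\dot z=C\big(V,\,(z+Vp,\,p,\,\bar r,\kappa,\dot{\bar r},\dot\kappa,\nu)\big)-\dot Vp .
\end{equation}
This equation contains no derivative of $p$, and the derivative of its right side with respect to $p$ is $I$ at the origin. It therefore determines $p$ as an analytic function of $(w,\dot w,\nu)$, where
\[
w=(\bar r,\kappa,V,z).
\]
By construction, $w$ has $n-u$ components and is a function of $(s,\dot s,p,\dot p,\nu)$.

Conversely, let $w$ and $\nu$ be any curves near $0$. Define $p$ by \eqref{last}, and set $x=z+Vp$, $r=\bar r+p$ and $B=\Sigma(\dot p,V,\chi)$. Recover $A$ from $B$, and $\tau$ from $\Psi=0$. Each replacement above was locally invertible, so this is the unique nearby solution of \eqref{bal} with output $w$. It depends only on $(w,\dot w,\ddot w,\nu,\dot\nu)$.
\end{proof}

\begin{theorem}[Main Result]\label{main}
Let $q_0$ be an equilibrium of an analytic unconstrained mechanical system with (broken) symmetry and actuated shape. Let $H\subseteq G$ be a closed subgroup whose Lie algebra contains $\n$. Suppose that a local section $\sigma$ of $Q\to Q/H$ through $q_0$ satisfies:
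\begin{enumerate}[I.]
\item {\normalfont Centering:} its image is orthogonal to all translations.
\item {\normalfont Regularity:} the tangent space $T$ of its image at $q_0$ is mapped by $(J,K)$ onto $\n^\circ\times(U_{q_0}Q)^*$.
\item {\normalfont Curvature:} for every $\xi\in\g\setminus\n$, the form $dJ_\xi$ has rank at least $\rho(c,u)$ on $T\cap\ker J\cap\ker K$.
\end{enumerate}
Then the system is flat at $q_0$, with a flat output
\[
(g,w)\in H\times\R^{\rank F-\dim H}.
\]
Here $g$ denotes the group variables of $\sigma$, and $w$ is a function of $(q,\dot q,\ddot q)$ invariant under the unbroken subgroup $H_0$. The configuration is a function of the output and its first three derivatives.
\end{theorem}

\begin{proof}
By condition I and Proposition \ref{balance}, the dynamics take the form \eqref{bal}. Conditions II and III say that $(\theta,\partial_s\Psi(0))$ is regular and well curved, so Proposition \ref{core} applies.

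Any curve $g$ near the identity determines a curve $\nu$ near $0$. For this $g$, the feasible curves $q=g\cdot\sigma(s)$ near rest correspond bijectively to arbitrary curves $w$ near $0$. The number of components of $w$ is $n-u=\rank F-\dim H$. The quantities $(s,\dot s,p,\dot p,\nu)$ are functions of $(q,\dot q,\ddot q)$ and are unchanged when $g$ is multiplied on the left by a constant element of $H_0$. Lastly, $(\nu,\dot\nu)$ involves three derivatives of $g$.
\end{proof}

A suitable section can be found by linear algebra.

\begin{corollary}\label{pointwise}
Let $q_0$ be an equilibrium of an analytic system with (broken) symmetry and actuated shape. Suppose that $K$ maps $\ker J_{q_0}$ onto $(U_{q_0}Q)^*$, and that
\begin{equation}\label{bound}
\rank\,(dJ_\xi)_{q_0}\geq\rho(c,u)+2(d+c+u)\quad\text{for all }\xi\in\g\setminus\n .
\end{equation}
Then the conclusion of Theorem \ref{main} holds with $H=G$.
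\end{corollary}

\begin{proof}
The forms $J_\xi$, $\xi\in\n$, are closed and define a foliation orthogonal to the translations. Let $L$ be its tangent space at $q_0$. Then $L+V_{q_0}Q=T_{q_0}Q$ and $\dim(L\cap V_{q_0}Q)=c$. The map $(J,K)$ sends $L$ onto $\n^\circ\times(U_{q_0}Q)^*$, with a kernel $Z'$ of dimension $\dim Q-d-u$. This dimension is at least $c$, by \eqref{bound} if $c\geq1$ and trivially otherwise.

A generic subspace $T\subseteq L$ of codimension $c$ is thus complementary to $V_{q_0}Q$ and satisfies $T+Z'=L$. A submanifold of the leaf tangent to $T$ is locally the image of a section satisfying I and II. The space $T\cap Z'$ has codimension $d+c+u$ in $T_{q_0}Q$. Restricting a two-form lowers its rank by at most twice the codimension, so III follows from \eqref{bound}.
\end{proof}

For generic systems with a large shape space, the necessary and sufficient conditions coincide.

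\begin{theorem}\label{generic}
Fix an analytic principal $G$-bundle $Q\to S$ with $\dim S\geq8d^4$, an invariant $F$ with $UQ\subseteq VQ$, a potential $P$, and an equilibrium $q_0$. There is a proper algebraic subset $\mathcal{N}$ of the space of $1$-jets at $q_0$ of principal connections with the following property. For every analytic invariant metric whose mechanical connection has its jet outside $\mathcal{N}$, these statements are equivalent:
\begin{enumerate}[i.]
\item the system is flat at $q_0$;
\item its linearization at $q_0$ is controllable;
\item $K$ is onto;
\item the conclusion of Theorem \ref{main} holds with $H=G$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly iv implies i, and Theorem \ref{necessary} gives i $\Rightarrow$ ii $\Rightarrow$ iii. If $K$ is not onto, take $\mathcal{N}$ empty. Suppose that $K$ is onto. Since $\dim S\geq u$, the horizontal spaces on which $K$ fails to be onto form a proper algebraic subset.

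The curvature at $q_0$ is a surjective polynomial function of the jet, with values in the $\g$-valued two-forms on the tangent space of $S$. Consider the forms that have a nontrivial complex combination of components with rank below $8d^3$. They form an algebraic set, since projection along complex projective space preserves algebraic sets. This set is proper: split off $d$ summands of dimension $8d^3$, and let the $i$th component be symplectic on the $i$th summand and zero elsewhere.

Let $\mathcal{N}$ consist of the jets with either defect. Outside $\mathcal{N}$, each $dJ_\xi$ with $\xi\neq0$ has rank at least $8d^3$, so $\n=0$ and $c=d$. Since $u\leq d$, the right side of \eqref{bound} is at most $2d^3+2d^2+3d\leq8d^3$. Corollary \ref{pointwise} now gives iv.
\end{proof}

\begin{remark}
The construction can be checked by hand for $e^{\tau}(\dot x-A\dot r)=p$, $\dot p=\tau$. The functions
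\[
\bar r=r-p,\qquad V=A-p\,e^{-\tau}\,\frac{e^{\dot r}-1}{\dot r},\qquad z=x-Vp
\]
are analytic at rest and satisfy $\dot z=V\dot{\bar r}+(e^{\dot{\bar r}}-\dot V)\,p$. This recovers $p$, and then every other variable.
\end{remark}

We return to the running examples.

\medskip\noindent\textbf{Example \ref{chain}} (Chain on a Passive Pivot, \textit{continued}).
\textit{If $N\geq4$, the chain is flat at every equilibrium outside a set of dimension at most $N-2$.} The equilibria form a hypersurface, so this covers almost all of them.

Take $H$ trivial and $c=u=1$. Theorem \ref{main} applies at each equilibrium where $\omega\wedge d\omega\wedge dW\neq0$. Write $s_{ij}=\sin(\phi_i-\phi_j)$ and $c_i=\cos\phi_i$. Then
\[
d\omega=-2\sum_{i<j}l_ib_js_{ij}\,d\phi_i\wedge d\phi_j .
\]
Using $s_{ij}c_k-s_{ik}c_j+s_{jk}c_i=0$, the coefficient of $d\phi_i\wedge d\phi_j\wedge d\phi_k$ in $d\omega\wedge dW$, for $i<j<k$, is
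\[
2\,b_k\,(l_jb_i-l_ib_j)\,c_i\,s_{jk}.
\]
The factor in parentheses is positive, because $b_i/l_i>\sum_{h>i}m_h\geq b_j/l_j$.

Let $\Lambda$ be the coefficient of $d\phi_1\wedge\dots\wedge d\phi_4$ in $\omega\wedge d\omega\wedge dW$, and allow complex angles. Where $W=0$ and $\phi_1=\pi/2$, the coefficient of $d\phi_1$ in $\omega$ is $M_{11}-l_1b_1=\delta$. At such points,
\[
\Lambda=2\,\delta\,b_4\,(l_3b_2-l_2b_3)\,c_2\,s_{34}.
\]
Choosing $\phi_3,\dots,\phi_N$ generically and solving $W=0$ for $\phi_2$ gives a point with $\Lambda\neq0$.

In the variables $z_j=e^{i\phi_j}$, the equation $W=0$ reads $b_1z_1^2+Rz_1-b_1=0$, where $R=\sum_{j>1}b_j(z_j-z_j^{-1})$. The discriminant $R^2+4b_1^2$ has simple zeros in $z_2$ for generic values of the other variables, so it is not a square. The hypersurface $W=0$ is therefore irreducible. Its intersection with $\Lambda=0$ has complex dimension at most $N-2$, and the real angles in it form a set of real dimension at most $N-2$. This proves the claim. Since $\dot p=-W$, the flat output is a function of $(q,\dot q)$ alone.

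The five-link biped is the four-link chain of its legs with a torso attached at the hip, again with its center of mass on its axis. The torso adds to the mass carried by links 1 and 2, and contributes one further term of the same form to each of $W$ and the first two coefficients of $\omega$. The formula for $\Lambda$ at $\phi_1=\pi/2$, $W=0$, and hence the conclusion, are unchanged.

These results cannot in general be obtained from configuration flat outputs. When $u=1$, such an output exists only where $\Delta=\mathrm{span}\{X,\nabla_YX:Y\in TQ\}$ is a proper subspace of $TQ$ \cite{RM}. Here $\metric{\nabla_YX}{\cdot}=\frac12d\omega(Y,\cdot)$. For $N=4$, the Pfaffian of $d\omega$ is $4l_1b_4(l_3b_2-l_2b_3)s_{12}s_{34}$, so $\Delta=TQ$ on a dense set.

\medskip\noindent\textbf{Example \ref{rocket}} (Planar Rocket with an Arm, \textit{continued}).
Take $H=\R^2$, and let $\sigma$ hold the center of mass fixed. Then $\theta$ is the angular momentum about the center of mass. Let $(\bar x,\bar y)$ be the position of that point relative to $o$, so that $\bar x$ is a constant multiple of $W$. The forms $\theta$ and $\omega$ differ by a constant multiple of $\bar x\,d\bar y-\bar y\,d\bar x$. At any hover it follows that
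\[
\theta\wedge d\theta\wedge dW=\omega\wedge d\omega\wedge dW .
\]
Thus, \textit{for $N\geq4$, the system is flat at almost every hover. The flat output consists of the center of mass and $N-1$ translation-invariant functions.}

\medskip\noindent\textbf{Example \ref{aerial}} (Aerial Manipulator, \textit{continued}).
\textit{Let $N\geq144$. For joint axes, inertial parameters and joint angles outside a set of measure zero, the following holds for every thruster layout $F_0$. The system is flat at a hover with those joint angles if and only if some wrench in $F_0$ has nonzero moment about the vertical line through the center of mass.}

Hold the base fixed, and let $L$ now denote the angular momentum form. We claim that, outside a null set:
\begin{enumerate}[(a)]
\item joint velocities can produce every value of $J$;
\item for every nonzero $\xi\in\mathbb{C}^3$, the form $\xi\cdot dL$ has rank at least $96$ on joint velocities.
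\end{enumerate}
Failure of either property is an algebraic condition on the entries of $J$ and $dL$. These entries are analytic on a connected parameter space if we allow all real inertial parameters, and the physical parameters form an open subset. It is thus enough to give one instance. Place $48$ non-collinear point masses on an otherwise massless arm, one after every third joint, so that each triple of joints moves the next mass in three independent directions. Joint velocities then produce arbitrary velocities $v_i$ of the masses. This gives (a), and (b) follows from
\[
\xi\cdot dL(v,v')=2\sum_im_i\,\xi\cdot(v_i\times v_i').
\]
By (b), $\n$ consists exactly of the spatial translations, so $c=3$.

Identify $(U_{q_0}Q)^*$ with the space of wrenches modulo $F_0$. Up to sign, $Kv$ is the variation of the weight wrench expressed in the base frame. It depends only on the velocities of the base and of the center of mass, and it vanishes on translations of the whole robot. Given $v$, subtract a translation to bring the center of mass to rest. Then use (a) to add a joint velocity that cancels the remaining momentum. This joint velocity has zero linear momentum, so neither operation changes $Kv$. Hence $K(\ker J)=K(T_{q_0}Q)$.

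Take moments about the center of mass at hover. Tilting the robot about that point varies the weight wrench by any horizontal force. Moving the center of mass relative to the base, as (a) permits, varies it by any horizontal moment. No other first-order variations occur, since the weight is a pure force of fixed magnitude. At hover, $F_0$ contains the weight wrench itself. Therefore $K$ is onto exactly when $F_0$ contains a wrench with nonzero vertical moment.

If it does not, Theorem \ref{necessary} rules out flatness. If it does, then $u=\rank K\leq4$. The right side of \eqref{bound} is then at most $69+26=95$, and Corollary \ref{pointwise} applies.

\section{Discussion}

Symmetry enters the proof through Proposition \ref{balance}. It ensures that the unactuated dynamics depend on the joint velocities only through $c$ momenta, however many joints there are. The next statement shows that articulation cannot replace this structure. Its proof is the ruled manifold argument of Sluis and Rouchon \cite{Sluis,Rouchon}.

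\begin{proposition}
Suppose that $UQ$ is spanned by a Killing field $X$, as in Example \ref{chain}. Let $q_0$ be an equilibrium, and let $\psi$ be an analytic function with $X\psi(q_0)\neq0$. For every $\epsilon\neq0$, multiplying the metric by $e^{2\epsilon\psi}$ gives a system that is not flat at $q_0$.
\end{proposition}
\begin{proof}
In terms of the new metric, \eqref{implicit} reads
\[
\tfrac{d}{dt}\metric{X}{\dot q}=\epsilon\,(X\psi)\,\metric{\dot q}{\dot q}-XP .
\]
Suppose \eqref{flat} holds. Choose a component $y_j$ on which $\mathcal{X}$ depends, and the largest $l$ for which $v=\partial\mathcal{X}/\partial y_j^{(l)}$ is not identically zero. Comparing coefficients of $y_j^{(l+2)}$ gives $\metric{X}{v}=0$. Then $\metric{X}{\dot q}$ does not depend on $y_j^{(l+1)}$, so the left side is affine in that variable. The right side is quadratic in it, with leading coefficient $\epsilon(X\psi)\metric{v}{v}\not\equiv0$. This is a contradiction.
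\end{proof}

The perturbation does not affect controllability of the linearization, since it only rescales $M$. Thus the flatness of a long chain is stable under changes of its lengths and masses, which respect the symmetry, but not under arbitrary small changes of its metric.

Our result complements that of \cite{WKK}. In Example \ref{chain}, the curvature that enlarges $\Delta$ and excludes configuration flat outputs is what makes Theorem \ref{main} apply. The price is that our outputs depend on derivatives and are given by convergent power series rather than closed formulas. We have not estimated the size of the neighborhood on which they are valid, whereas the outputs of \cite{WKK} are often global.

The least number of joints needed remains undetermined. In particular, we do not decide whether a three-link chain is flat at its equilibria. In space, the proof needs only the subspace built in Step 1 of Proposition \ref{coords}, and the rank bound is a crude way of guaranteeing it. Finally, Proposition \ref{core} applies to any system of the form \eqref{bal}. The momentum balance of the subtree beyond a passive joint has a similar structure, which suggests a route to robots whose shape is only partly actuated.

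\section{Conclusion}

We have shown that an analytic mechanical system with (broken) symmetry and actuated shape is flat at an equilibrium under two pointwise conditions, regularity and sufficient curvature. The flat output contains the group variables and respects the unbroken symmetries. For generic systems with sufficiently many shape variables, flatness at a given equilibrium is equivalent to controllability of the linearization. In this class, symmetry yields flatness without any special placement of masses or actuators.

\end{document}
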